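\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sa}{\mathsf a}
\newcommand{\sd}{\mathsf d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Id}{\mathrm{Identify}}
\newcommand{\Ch}{\mathrm{Check}}

\begin{document}

\title{\bf The Price of Hidden Regimes in Stochastic Optimal Control with Uncertain Slow Switching}
\author{Claude}
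\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study long-run average control of an observed diffusion on a torus whose drift and running cost depend on a hidden regime. The regime is independent of the noise and switches at uncertain, possibly history-dependent, rates of order $\e$. The control acts on the drift, and hence on what can be learned. We assume that each frozen regime has an almost everywhere unique optimal feedback, and that the regimes differ both as controlled systems and as optimal closed loops. First, the minimax regret divided by $\sqrt\e$ converges. The limit is given by an inspection problem without state dynamics, which is solved in closed form for two regimes. Second, if every possible switch is visible under the feedback that was optimal before it, the regret divided by $\e\log(1/\e)$ converges to an explicit constant. Under a quadratic growth condition, the first limit is positive exactly when this visibility fails. In both cases we construct controls attaining the limit, and time-homogeneous Markov switching is asymptotically least favourable. An investment problem with bull and bear regimes illustrates the results.

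\medskip
\noindent{\bf Key words:} dual control, regime switching, partial information, model uncertainty, ergodic control, quickest detection

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 93E35, 62L10, 60J27.

\section{Introduction}

Let $\mathcal I$ be a finite set of regimes, $V$ a compact metric space, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. On a canonical space with reference probability $\PP$, let $G$ be a $d$-dimensional Brownian motion and $\xi$ an independent uniform random variable, which serves as a random seed. Put $X(t)=x+G(t)\in\mathbb T^d$ and $\mathcal G_t=\sigma\{\xi,G(s):s\le t\}$.

\begin{definition}
An admissible control is a $V$-valued, $(\mathcal G_t)$-progressively measurable process.
\end{definition}

Let $\Theta$ be the set of c\`adl\`ag paths $\theta:[0,\infty)\to\mathcal I$. For $\theta\in\Theta$ and a control $v$, Girsanov's theorem gives a law $\PP^v_\theta$, equivalent to $\PP$ on each $\mathcal G_T$, under which
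\begin{equation}\label{state}
dX(t)=b_{\theta(t)}(X(t),v(t))\,dt+dW(t)
\end{equation}
with $W$ a Brownian motion. The controller sees $X$ but not $\theta$. Further noisy measurements can be included as additional coordinates of $X$.

The law of $\theta$ is uncertain. For each $i$, let $\cL_i$ be a compact convex set of rate vectors $(\lambda_{ij})_{j\ne i}$. Let $\cL$ be the set of generators $\Lambda$ whose $i$th row is taken from $\cL_i$. We assume throughout that all members of $\cL$ are irreducible and have the same zero entries. We call $(i,j)$ an \emph{edge} if $\lambda_{ij}>0$, and write $\pi^\Lambda$ for the stationary distribution of $\Lambda$. Let $\cQ_\e$ be the set of laws on $\Theta$ under which the vector of jump intensities at time $t$ lies in $\e\cL_{\theta(t-)}$. These intensities may depend on time and on the whole past of $\theta$.

Let $f_i$ be the running cost in regime $i$, and $\rho_i$ the least long-run average cost when the regime is frozen at $i$. The regret of $v$ under $Q\in\cQ_\e$ is
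\[
J_Q(v)=\limsup_{T\to\infty}\frac1T\int_\Theta\E^v_\theta\Big[\int_0^T\big(f_{\theta(t)}(X(t),v(t))-\rho_{\theta(t)}\big)dt\Big]Q(d\theta).
\]

\noindent{\bf Problem (HR).} Determine the leading term, as $\e\to0$, of
\[
\Pi(\e)=\inf_v\sup_{Q\in\cQ_\e}J_Q(v),
\]
and find admissible controls that attain it.

\medskip
A controller who sees the regime has optimal regret $O(\e)$ (Lemma \ref{gap}). Up to that error, $\Pi(\e)$ is the price of not seeing it. If $\cL$ is a single point, Problem (HR) is the classical control problem with a hidden Markov chain.

\subsection{Motivation}

Hao, Wen and Xiong \cite{HWX}, building on Hu and Wang \cite{HW}, prove a maximum principle for systems with partial information, regime switching and an unknown market state. Their market state, bull or bear, is constant in time, whereas their regime switches at rates of order one. Actual market states lie in between, since they persist for long periods and then change. A maximum principle does not tell us what it costs not to see these changes, or when it pays to act suboptimally in order to look for them.

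\begin{example}\label{ex}
An investor holds a position $v(t)$ in a venture and observes only her cumulative cash flow,
\[
dG(t)=\mu_{\theta(t)}v(t)\,dt+dW(t),\qquad 1\ge\mu_1>0>\mu_2\ge-1 .
\]
Her running cost is $f_i(v)=v^2/2-\mu_iv$. If $V=[-1,1]$, she takes a nonzero position in either regime, and her cash flow eventually reveals each switch. If $V=[0,1]$, the best position in the bear regime is zero, and this position carries no information. To notice a recovery she must invest while she still believes that investing loses money.
\end{example}

\subsection{Literature Review}

The conflict between controlling and learning is Feldbaum's dual control problem \cite{F}. With a hidden Markov chain it can be written as a control problem for the Wonham filter; see Caines and Zhang \cite{CZ} and, for a recent treatment, Confortola and Fuhrman \cite{CF}. Keller and Rady \cite{KR} analyse a two-regime pricing model in which experimentation may stop altogether. Explicit solutions are rare.

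For a \emph{constant} unknown parameter there is a sharp asymptotic theory. Borkar and Varaiya \cite{BV} showed that a feedback can conceal the very models for which it is wrong. Lai and Robbins \cite{LR}, Agrawal, Teneketzis and Anantharam \cite{ATA}, and Graves and Lai \cite{GL} found the exact logarithmic regret, whose constant is the value of a linear program.

For a \emph{switching} parameter, sharp results are known when there is no system to control. Khasminskii and Zeitouni \cite{KZ} found the $\e\log(1/\e)$ asymptotics of the filtering error; see also \cite{PN}. Lai \cite{L} proved general lower bounds on detection delay, and Nikiforov \cite{N} studied detection combined with identification. Dalang and Shiryaev \cite{DS} solved the detection problem for one change and one alternative when observations are costly; see also Banerjee and Veeravalli \cite{BaV}.

With control, the closest work we know is that of Besbes and Zeevi \cite{BZ}. For pricing with two demand curves and a single change, they show that the minimax regret has square-root order in general and logarithmic order when the curves are well separated. Garivier and Moulines \cite{GM} give bounds of square-root type for switching bandits. These results concern orders of magnitude in models without state dynamics. We know of no counterpart of the Graves--Lai theorem for a switching parameter.

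\subsection{The Contribution of This Paper}

This paper gives such a counterpart, under Assumptions \ref{A1} and \ref{A2} below. Let $u_i$ be the optimal feedback of regime $i$. Suppose it remains in use after a switch to $j$. Then cost is lost at a mean rate $D_{ij}$, and evidence of the switch arrives at a mean rate $I_{ij}$. We call the pair $(i,j)$ \emph{blind} if $I_{ij}=0$.

\begin{itemize}
\item[(i)] Theorem \ref{sqrt} shows that
\[
\frac{\Pi(\e)}{\sqrt\e}\longrightarrow\sup_{\Lambda\in\cL}\sum_i\pi_i^\Lambda\kappa_i(\Lambda),
\]
where $\kappa_i$ is the value of an inspection problem that involves neither $\e$ nor the state dynamics. If exactly one blind edge $(i,j)$ leaves $i$, then $\kappa_i=2\sqrt{\lambda_{ij}D_{ij}c_{ij}}$, where $c_{ij}$ is the least ratio of Hamiltonian gap to information rate. There is no logarithm, although the controller changes its feedback only on overwhelming evidence. With several blind edges, the natural Graves--Lai type program can underestimate $\kappa_i$ by an arbitrarily large factor (Remark \ref{notGL}).

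\item[(ii)] If no edge is blind, Theorem \ref{log} shows that
\[
\frac{\Pi(\e)}{\e\log(1/\e)}\longrightarrow\max_{\Lambda\in\cL}\sum_{(i,j)\ \rm edge}\pi^\Lambda_i\lambda_{ij}\Big(\frac{D_{ij}}{I_{ij}}+\Gamma_{ij}\Big).
\]
The first term is the cost of detection. The second is a Graves--Lai program, in which evidence collected during the detection delay is credited, except against the regime just left.

\item[(iii)] Under a quadratic growth condition the limit in (i) is positive if and only if some edge is blind (Corollary \ref{dich}). The two theorems then cover every irreducible switching graph.

\item[(iv)] The lower bounds use only stationary Markov laws, while the upper bounds hold uniformly on $\cQ_\e$. To leading order, history-dependent switching is therefore no worse than the worst constant generator.
\end{itemize}

The changes of measure in the lower bounds follow \cite{LR,GL,L}. The controls use Page's cumulative sum test \cite{P}, and the repeated short tests in Proposition \ref{bounds} are in the spirit of \cite{DS,BaV}. In contrast with \cite{HWX}, the state is observed and compact, the diffusion coefficient is fixed, and the cost is a long-run average rather than a recursive one.

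Section 2 contains the assumptions and basic estimates. Section 3 studies the inspection problem. The main theorems are proved in Section 4 and applied to Example \ref{ex} in Section 5. Section 6 concludes.

\section{Preliminaries}

Put $E=\mathbb T^d\times V$ and $A=\log(1/\e)$. The letter $C$ denotes constants that depend only on $b,f,V$ and $\cL$. The symbol $o(\cdot)$ refers to $\e\to0$ with all other parameters fixed. It is uniform in the starting point, the past, the control and the regime law. We write $\PP_j,\E_j$ for $\theta\equiv j$, and suppress $v$.

Two observations will be used without comment. Estimates that hold uniformly in the starting point and the control also hold conditionally at any stopping time. Moreover, $\PP^v_\theta$ on $\mathcal G_t$ depends only on $\theta|_{[0,t]}$. So, to bound from above a nonnegative quantity accumulated before the next switch, we may suppose that the regime never changes again.

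\subsection{The Frozen Problems}

\begin{assumption}\label{A1}
The maps $b_i:E\to\mathbb R^d$ and $f_i:E\to\mathbb R$ are continuous, and Lipschitz in $x$ uniformly in $v$.
\end{assumption}

We use two standard facts about periodic elliptic equations; see \cite{B}. First, there is $w_i\in C^2(\mathbb T^d)$ such that the \emph{Hamiltonian gap}
\[
g_i(x,v)=\tfrac12\Delta w_i(x)+b_i(x,v)\cdot\nabla w_i(x)+f_i(x,v)-\rho_i
\]
satisfies $\min_vg_i(x,v)=0$ for all $x$. We fix a Borel minimizer $u_i$.

Second, for a bounded Borel drift $b$, the operator $\frac12\Delta+b\cdot\nabla$ has a unique invariant probability, which is equivalent to Lebesgue measure. For a bounded Borel right-hand side with mean zero under this probability, the Poisson equation has a solution in $W^{2,p}$ for all $p<\infty$. This solution is $C^1$, and the It\^o--Krylov formula applies to it.

\begin{assumption}\label{A2}
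\begin{itemize}
\item[(i)] For almost every $x$, $u_i(x)$ is the only zero of $g_i(x,\cdot)$.
\item[(ii)] For $i\ne j$ we have $b_i\not\equiv b_j$, and the optimal closed loops $(u_i,b_i(\cdot,u_i))$ and $(u_j,b_j(\cdot,u_j))$ are not almost everywhere equal.
\end{itemize}
\end{assumption}

Let $m_{ij}$ be the invariant probability for the drift $b_j(\cdot,u_i)$. Put $\iota_{jk}=\frac12|b_j-b_k|^2$ and
\[
D_{ij}=\int g_j(x,u_i(x))\,m_{ij}(dx),\qquad
I_{ijk}=\int\iota_{jk}(x,u_i(x))\,m_{ij}(dx),\qquad I_{ij}=I_{iji}.
\]
A pair $(i,j)$ with $i\neq j$ is blind exactly when $b_j(\cdot,u_i)=b_i(\cdot,u_i)$ a.e. In that case $m_{ij}=m_{ii}$, and Assumption \ref{A2} gives $D_{ij}>0$. Assumption \ref{A2}(ii) also provides a finitely supported measure $\nu_0$ on $E$ with
\begin{equation}\label{nu0}
\int\iota_{jk}\,d\nu_0\ge1\qquad(j\ne k).
\end{equation}
The log-likelihood ratio of regime $j$ against regime $k$ on $[s,t]$ is
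\[
Z^{kj}(s,t)=\int_s^t(b_j-b_k)(X,v)\cdot dG-\frac12\int_s^t(|b_j|^2-|b_k|^2)(X,v)\,dr .
\]
In regime $k$ its exponential has mean one. In regime $j$ it equals $\int_s^t\iota_{jk}\,dr+\int_s^t(b_j-b_k)\cdot dW$.

We call $\int g_{\theta(t)}(X(t),v(t))\,dt$ the \emph{loss}. Expectation under $Q(d\theta)\PP^v_\theta$ is denoted by $\E_Q$.

\begin{lemma}\label{gap}
For $Q\in\cQ_\e$ and every control $v$, even one that sees the regime,
\[
\Big|J_Q(v)-\limsup_{T\to\infty}\frac1T\E_Q\int_0^Tg_{\theta(t)}(X,v)\,dt\Big|\le C\e .
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $w_i(X)$ on each interval where $\theta=i$. Each interval leaves a bounded boundary term, and the mean number of intervals in $[0,T]$ is at most $1+C\e T$.
\end{proof}

Since $\e$ is negligible on both scales of interest, it suffices to estimate the loss. The next lemma says that a control which is cheap for regime $i$ behaves like $u_i$ in every regime.

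\begin{lemma}\label{avg}
Fix $i,j\in\mathcal I$ and $\phi\in C(E)$, and put $\bar\phi=\int\phi(x,u_i(x))\,m_{ij}(dx)$. For every $\gamma>0$ there is a constant $C_{\gamma,\phi}$ such that, for all controls, all $\ell\ge1$ and all stopping times $\tau\le\ell$,
\begin{equation}\label{avg1}
\E_j\Big|\int_0^\tau\phi(X,v)\,dt-\bar\phi\,\tau\Big|\le\gamma\ell+C_{\gamma,\phi}\Big(1+\E_j\int_0^\tau g_i(X,v)\,dt\Big).
\end{equation}
If $v=u_i(X)$ on $[0,\tau]$, then for all $k$ and $y>0$,
\begin{equation}\label{avg2}
\PP_j\Big(\sup_{t\le\tau}|Z^{kj}(0,t)-I_{ijk}t|\ge y\Big)\le Ce^{-y^2/(C\ell)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ solve $\frac12\Delta\chi+b_j(\cdot,u_i)\cdot\nabla\chi=\bar\phi-\phi(\cdot,u_i)$, and put
\[
\psi(x,v)=\phi(x,v)-\phi(x,u_i(x))+\big(b_j(x,v)-b_j(x,u_i(x))\big)\cdot\nabla\chi(x).
\]
Then
\begin{equation}\label{poisson}
\int_0^\tau(\phi-\bar\phi)\,dt=\chi(X(0))-\chi(X(\tau))+\int_0^\tau\nabla\chi\cdot dW+\int_0^\tau\psi\,dt .
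\end{equation}
The functions $\psi_n(x)=\sup_v\{|\psi(x,v)|-ng_i(x,v)\}$ are nonnegative and bounded. By compactness of $V$ and Assumption \ref{A2}(i), they decrease to zero a.e. For $t\ge1$, Girsanov's theorem on $[t-1,t]$ and the Cauchy--Schwarz inequality give $\E_j\psi_n(X(t))\le C\|\psi_n\|_{L^2}$. Hence
\[
\E_j\int_0^\tau|\psi|\,dt\le n\,\E_j\int_0^\tau g_i\,dt+\|\psi\|_\infty+C\ell\|\psi_n\|_{L^2}.
\]
The stochastic integral in \eqref{poisson} is $O(\sqrt\ell)$ in $L^1$, so \eqref{avg1} follows by taking $n$ large.

If $v=u_i(X)$, then $\psi=0$. With $\phi=\iota_{jk}$, formula \eqref{poisson} shows that $Z^{kj}(0,t)-I_{ijk}t$ is a bounded term plus a continuous martingale with bracket at most $Ct$. This gives \eqref{avg2}.
\end{proof}

\subsection{Experiments and Identification}

Let $z=(y,a)\in E$, $\delta>0$ and $r>0$. The \emph{experiment} $(z,\delta)$ with base $i$ and radius $r$ is the following procedure. Use the control $a$ while $X$ is in the ball $B$ of centre $y$ and radius $r$, and use $u_i(X)$ otherwise. Stop when the time spent in $B$ reaches $\delta$. The output is
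\[
Y=\int\mathbf 1_B(X)\,\big(dG-b_i(X,v)\,dt\big).
\]
During the experiment, $\int g_i\,dt\le\delta\sup_Bg_i(\cdot,a)$.

\begin{lemma}\label{exp}
In a constant regime $j$, the mean duration of the experiment is at most $C_r(1+\delta)$. The law of $Y$ is within $Cr\sqrt\delta$ in total variation of the normal law with mean $\delta(b_j-b_i)(z)$ and covariance $\delta$ times the identity.
\end{lemma}

\begin{proof}
Since the drift is bounded, in each unit of time $X$ spends a time at least $c_r>0$ in $B$ with conditional probability at least $c_r$. This proves the first claim.

Replace the drift $b_j(X,a)$ on $B$ by $b_i(X,a)+(b_j-b_i)(z)$. The relative entropy of this change is at most $Cr^2\delta$. Under the new law, $Y-\delta(b_j-b_i)(z)$ is the terminal value of a continuous martingale whose terminal bracket is $\delta$ times the identity, so it is normal. Pinsker's inequality finishes the proof.
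\end{proof}

\begin{lemma}\label{routines}
Let $0<\gamma\le1/4$. There are control routines with integer durations and the following properties, valid whenever the regime is constant while they run.
\begin{itemize}
\item[(i)] $\Id(\gamma)$ lasts at most $C\log(1/\gamma)$ and returns the regime with probability at least $1-\gamma$.
\item[(ii)] Let $\e\le\gamma$. $\Ch(i,\gamma)$ lasts at most $CA$. In regime $i$, its mean duration is at most $C\log(1/\gamma)$, and it returns $i$ with probability at least $1-\e$. In regime $j\ne i$, it returns $j$ with probability at least $1-2\gamma$, and an element of $\{i,j\}$ with probability at least $1-\e$.
\end{itemize}
The bounds on the maximal durations hold for every regime path.
\end{lemma}

\begin{proof}
(i) For each pair $j\ne k$, perform an experiment at a point where $b_j\ne b_k$. Take $\delta$ large, then $r$ small, and then a large fixed time limit. By Lemma \ref{exp}, the outputs determine the regime with probability at least $3/4$. Repeat this $C\log(1/\gamma)$ times and take a majority vote; the Azuma--Hoeffding inequality bounds the error.

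(ii) Let $R$ be the least integer $R\ge 0$ with $\gamma^{2^R}\le\e$. Run $\Id(\gamma^{2^n})$ for $n=0,\dots,R$. Stop and return $i$ as soon as a round returns $i$. If no round does, return the result of the last round. Round $n$ lasts at most $C2^n\log(1/\gamma)$. In regime $i$, round $n\ge1$ is reached with probability at most $\gamma^{2^{n-1}}$. All claims follow from these facts and $\sum_n\gamma^{2^n}\le2\gamma$.
\end{proof}

\section{The Limit Problem of Problem (HR)}

On the time scale $\e^{-1/2}$ an experiment takes no time, and waiting for the state to reach a given region costs nothing. This leads to the following problem. Fix a regime $i$ and a horizon $M>0$.

\begin{definition}
An \emph{inspection plan} proceeds in steps. At each step it either orders an experiment $(z,\delta)$ at a date $t\in[0,M)$ and receives an output in $\mathbb R^d$, or stops at a date $\sigma\in[0,M]$. Each decision is a measurable function of a random seed and of the earlier outputs. Dates are nondecreasing, the number of steps is bounded, and all decisions lie in a finite set. Stopping with $\sigma<M$ is called an \emph{alarm}.
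\end{definition}

Under $\sP$, the output of $(z,\delta)$ is, given the past, normal with mean zero and covariance $\delta$ times the identity. Under $\sP^{j,u}$, which describes a switch to $j$ at date $u$, the mean becomes $\delta(b_j-b_i)(z)$ for experiments dated after $u$. Denote the experiments by $(t_n,z_n,\delta_n)$. The probing cost rate and the mean delays of the plan are
\[
\sa=\frac1M\,\sE\sum_n\delta_ng_i(z_n),\qquad \sd_j=\frac1M\int_0^M\sE^{j,u}(\sigma-u)^+\,du .
\]
Define
\begin{equation}\label{kappa}
\kappa_i^{M,\eta}(\Lambda)=\inf\Big\{\sa+\sum_{j\ne i}\lambda_{ij}D_{ij}\sd_j:\ \sP(\sigma<M)\le\eta\Big\},\qquad
\kappa_i(\Lambda)=\sup_{M,\eta>0}\kappa_i^{M,\eta}(\Lambda).
\end{equation}
The price of information about $j$ in regime $i$ is
\[
c_{ij}=\inf\{g_i(z)/\iota_{ij}(z):\ z\in E,\ \iota_{ij}(z)>0\}.
\]
It is finite, and it vanishes unless $(i,j)$ is blind.

\begin{proposition}\label{bounds}
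Under Assumptions \ref{A1} and \ref{A2}, with $\nu$ ranging over finite measures on $E$ and $0/0=0$,
\begin{equation}\label{sandwich}
\max_{j\neq i}2\sqrt{\lambda_{ij}D_{ij}c_{ij}}\le
\inf_\nu\Big\{\int g_i\,d\nu+\sum_{j\ne i}\frac{\lambda_{ij}D_{ij}}{\int\iota_{ij}\,d\nu}\Big\}
\le\kappa_i(\Lambda)\le\sum_{j\ne i}2\sqrt{\lambda_{ij}D_{ij}c_{ij}} .
\end{equation}
The last three quantities coincide if the sets $\{\iota_{ij}>0\}$ belonging to the blind edges $(i,j)$ are pairwise disjoint. In particular, they coincide if at most one blind edge leaves $i$.
\end{proposition}

\begin{proof}
We have $g_i\ge c_{ij}\iota_{ij}$ for each $j$, and in the disjoint case $g_i\ge\sum_{j:\lambda_{ij}>0}c_{ij}\iota_{ij}$. The inequality between arithmetic and geometric means gives the first inequality, and reduces the last assertion to \eqref{sandwich}.

\emph{Step 1 (lower bound).} Take a plan with $\sP(\sigma<M)\le\eta<1/2$. Let $\nu$ be $1/M$ times the $\sP$-mean of the measure that puts mass $\delta_n$ at $z_n$. Then $\sa=\int g_i\,d\nu$. Put
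\[
y_j=\int\iota_{ij}\,d\nu,\qquad F(t)=\sE\sum_{t_n\le t}\delta_n\iota_{ij}(z_n),
\]
so that $F(M)=My_j$.

Let $u<t<M$. The event $\{\sigma>t\}$ is determined by the seed and the outputs dated up to $t$. On these data, the relative entropy of $\sP$ with respect to $\sP^{j,u}$ is $F(t)-F(u)$. Writing $\mathsf H$ for the binary entropy, the data processing inequality gives
\[
F(t)-F(u)\ge-(1-\eta)\log\sP^{j,u}(\sigma>t)-\mathsf H(\eta).
\]
For $s<\eta M$, the average of $F(u+s)-F(u)$ over $u\in[0,(1-\eta)M]$ is at most $sy_j/(1-\eta)$. By Jensen's inequality,
\[
\sd_j\ge(1-\eta)e^{-\mathsf H(\eta)/(1-\eta)}\int_0^{\eta M}e^{-sy_j/(1-\eta)^2}ds .
\]
This remains true when $\nu$ is replaced by $\nu+\gamma\nu_0$. That replacement raises $\int g_i\,d\nu$ by at most $C\gamma$ and makes every $y_j$ at least $\gamma$. Letting $M\to\infty$, then $\eta\to0$, and then $\gamma\to0$ proves the second inequality.

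\emph{Step 2 (upper bound).} Fix $M$ and $\eta$. For each $j\ne i$ choose $z_j$ with $\iota_{ij}(z_j)>0$ and a number $y_j>0$. Let $x>0$. At each positive multiple of $x/y_j$ below $M$, run the following test: repeat the experiment $(z_j,\delta)$ until the accumulated log-likelihood ratio of $j$ against $i$ is at most $-x$.

Under $\sP$ the increments are normal with mean $-\delta\iota_{ij}(z_j)$ and variance $2\delta\iota_{ij}(z_j)$. So the test ends almost surely, and its mean overshoot is $O(\sqrt\delta)$. By Wald's identity its mean cost is $(x+O(\sqrt\delta))g_i(z_j)/\iota_{ij}(z_j)$. After a switch to $j$, the test ends with probability at most $e^{-x}$.

Raise the alarm when the total number of experiments reaches a level so high that $\sP(\sigma<M)\le\eta$. A test that does not end triggers the alarm. Therefore
\[
\sd_j\le\frac{x}{y_j(1-e^{-x})},\qquad
\sa\le\sum_jy_j\frac{g_i(z_j)}{\iota_{ij}(z_j)}\Big(1+\frac{O(\sqrt\delta)}x\Big).
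\]
Let $\delta\to0$ and then $x\to0$, and optimize over $z_j$ and $y_j$.
\end{proof}

\begin{remark}\label{notGL}
The convex program in \eqref{sandwich} is the natural analogue of the Graves--Lai bound, but it is not sharp in general. Take $d=n$, regimes $0,\dots,n$, $V=\{0,1\}$, and
\[
b_0=0,\quad f_0=v,\qquad b_j=ve_j,\quad f_j=1-v,\quad\lambda_{0j}=1/n\qquad(j\ge1),
\]
where $(e_j)$ is the standard basis. For $i=0$ the program has value $2\sqrt2$.

Put $S=\frac12\log n$, $M=\sqrt S/2$ and $\eta=1/8$. Suppose that a plan has $\sa\le\sqrt S/2$. With $\sP$-probability at least $5/8$, there is no alarm and the experiments with $v=1$ have total length at most $S$. Stop the plan just before this length would exceed $S$. The stopped likelihood ratios $R_j=d\sP^{j,u}/d\sP$ satisfy $\sE R_jR_k=1$ for $j\ne k$, and $\sE R_j^2\le e^S$. Hence the stopped law of $\frac1n\sum_j\sP^{j,u}$ is within $n^{-1/4}$ of that of $\sP$ in total variation. For large $n$ it follows that $\frac1n\sum_j\sd_j\ge M/4$. Thus $\kappa_0\ge\sqrt S/8$, which tends to infinity with $n$.
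\end{remark}

\section{Asymptotic Value and Optimal Controls}

\subsection{Two Reductions}

Write $\PP^{j,u},\E^{j,u}$ for the path equal to $i$ before time $u$ and to $j$ afterwards. For a starting point and a control on $[0,\ell]$, put
\[
L_0=\E_i\int_0^\ell g_i\,dt,\qquad L_j(u)=\E^{j,u}\int_u^\ell g_j\,dt,\qquad
S=L_0+\sum_{j\ne i}\e\lambda_{ij}\int_0^\ell L_j(u)\,du .
\]
Let $S_i(\ell)$ be the infimum of $S$ over starting points and controls.

\begin{lemma}\label{window}
If $Q$ is the stationary Markov law with generator $\e\Lambda$, then every admissible control satisfies
\[
\liminf_{T\to\infty}\frac1T\E_Q\int_0^Tg_{\theta(t)}\,dt\ge\frac{e^{-C\e\ell}}{\ell}\sum_i\pi_i^\Lambda S_i(\ell).
\]
\end{lemma}

\begin{proof}
Cut time into windows of length $\ell$, and condition on the whole past, including the regime $i$, at the start of a window. The probability of no switch in the window is at least $e^{-C\e\ell}$. The density of exactly one switch, to $j$ at time $u$, is at least $\e\lambda_{ij}e^{-C\e\ell}$. Since the loss is nonnegative, all other paths may be discarded.
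\end{proof}

Let $T_i$ be the time that $\theta$ spends in $i$ during $[0,T]$. Let $N_{ij}$ be its number of switches from $i$ to $j$ in that period, and $N=\sum N_{ij}$. Put
\[
\mathcal F=\{(\pi_i^\Lambda,\ \pi_i^\Lambda\lambda_{ij})_{i\ne j}:\ \Lambda\in\cL\}.
\]

\begin{lemma}\label{flow}
The set $\mathcal F$ is convex and compact. For $Q\in\cQ_\e$, it contains every limit point of $(\E_QT_i/T,\ \E_QN_{ij}/(\e T))$ as $T\to\infty$.
\end{lemma}

\begin{proof}
By irreducibility, $\mathcal F$ is the set of pairs $(\pi,q)$ such that $\pi$ is a probability vector, $(q_{ij})_{j\neq i}\in\pi_i\cL_i$, and $\sum_jq_{ij}=\sum_jq_{ji}$ for all $i$. This set is convex and compact. The pair in the statement satisfies the first two conditions, because $\cL_i$ is convex. It satisfies the third up to $1/(\e T)$.
\end{proof}

\subsection{The Square-Root Law}

\begin{theorem}\label{sqrt}
Under Assumptions \ref{A1} and \ref{A2},
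\[
\lim_{\e\to0}\frac{\Pi(\e)}{\sqrt\e}=K:=\sup_{\Lambda\in\cL}\sum_i\pi_i^\Lambda\kappa_i(\Lambda).
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (lower bound).} Fix $\Lambda,i,M,\eta$, and let $\ell=M/\sqrt\e$. By Lemma \ref{window} it suffices to show that
\begin{equation}\label{goal1}
S\ge M\kappa_i^{M,\eta}(\Lambda)-o(1).
\end{equation}
We may assume $L_0\le M\kappa_i(\Lambda)$. Let $\tau$ be the first time at which $\int_0^tg_i\,ds$ reaches $(M\kappa_i(\Lambda)+1)/\eta$, capped at $\ell$. Then $\PP_i(\tau<\ell)\le\eta$. Applying \eqref{avg1} from time $u$ gives
\[
L_j(u)\ge D_{ij}\E^{j,u}(\tau-u)^+-o(\ell).
\]
Since $\e\ell^2=M^2$, we obtain
\begin{equation}\label{cont}
S\ge\E_i\int_0^\tau g_i\,dt+\sum_j\e\lambda_{ij}D_{ij}\int_0^\ell\E^{j,u}(\tau-u)^+du-o(1).
\end{equation}

We now approximate the first two terms by inspection plans, keeping $\e$ fixed. Under $\PP_i$, choose adapted, finitely valued step processes $z^n$ that converge to $z=(X,v)$ in measure on $[0,\ell]\times\Omega$, on grids whose mesh tends to zero. Let $\tau^n$ be $\tau$ rounded up to the grid. For each grid interval $[s,s']$ with $s<\tau^n$, record an experiment $(z^n(s),s'-s)$ with date $\sqrt\e\,s$ and output $W(s')-W(s)$. Put $\sigma=\sqrt\e\,\tau^n$.

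Each output is normal and independent of the past. Draw each decision from its conditional law given the earlier decisions and outputs. This defines a plan whose record has the same law under $\sP$, and $\sP(\sigma<M)\le\eta$.

The density of $\sP^{j,\sqrt\e u}$ with respect to $\sP$ is the stochastic exponential of the integral of $(b_j-b_i)(z^n)$ against $W$, from the first grid point after $u$ up to $\tau^n$. The integrands are bounded and converge in measure. So these densities converge in $L^1$ to the density of $\PP^{j,u}$ with respect to $\PP_i$ on $\mathcal G_\tau$. Hence the first two terms in \eqref{cont} are the limit of $M(\sa+\sum_j\lambda_{ij}D_{ij}\sd_j)$ along these plans. This proves \eqref{goal1}.

\emph{Step 2 (choice of plans).} Fix $M\ge4$ and put $\eta=M^{-2}$. Plans can be mixed by means of the seed. So the vectors $(\sa,(\sd_j))$ of plans with $\sP(\sigma<M)\le\eta$ form a convex set. By Lemma \ref{flow} and the minimax theorem for a bilinear function on two convex sets, one of them compact, there is one plan for each $i$ such that
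\begin{equation}\label{plans}
\sum_i\pi_i\sa_i+\sum_{i\ne j}q_{ij}D_{ij}\sd_{ij}\le K+\frac1M\qquad\text{for all }(\pi,q)\in\mathcal F .
\end{equation}

\emph{Step 3 (the control).} Cut time into windows of length $\ell=M/\sqrt\e$, with a uniformly distributed phase. The controller keeps a \emph{mode} in $\mathcal I$, and applies the optimal feedback of its mode unless stated otherwise.

In a window that starts in mode $i$, it executes the plan for $i$ with a fresh seed. The experiments dated $t$ are performed one after another from time $t/\sqrt\e$ of the window, with base $i$ and radius $r$. If they take longer than $T^*$, the plan is abandoned. At an alarm the controller runs $\Ch(i,\eta)$ and adopts the result as its mode. Finally, a period of length $CA$ at the end of every window is reserved for running $\Ch(\cdot,\eta)$ on the current mode.

All experiments and checks take place in a fixed \emph{busy} subset of the window, whose length is $o(\ell)$. Suppose that the regime in the window is constantly $i$, or switches once from $i$ to $j$ at a time $u/\sqrt\e$ outside the busy set. By Lemma \ref{exp} we can choose $r$ and then $T^*$, independently of $\e$, with two properties. The record of the execution is within $\eta$ in total variation of $\sP$, respectively $\sP^{j,u}$. In the first case the mean loss from experiments is at most $M\sa_i+1$.

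\emph{Step 4 (the loss).} Fix the path $\theta$. Consider first a window that starts in the correct mode $i$.

If the window contains no switch, Lemma \ref{routines} bounds its mean loss by $M\sa_i+C\log M+C\e\ell$. There are at most $T_i/\ell$ such windows.

Suppose that it contains one switch, to $j$, at a time $u/\sqrt\e$ outside the busy set. Experiments and checks cost $o(\ell)$. An alarm before the switch, abandonment of the plan, or a failed check has probability at most $C\eta$, and costs at most $C\ell$. Between the switch and the first check after it, $\int g_i\,dt$ is bounded independently of $\e$ if there was no earlier alarm. By \eqref{avg1}, the mean loss in the window is therefore at most
\[
\e^{-1/2}D_{ij}\,\sE^{j,u}(\sigma-u)^++C\eta\ell+o(\ell).
\]
The random phase makes $u$ uniform on $[0,M]$, so the first term averages to at most $\e^{-1/2}D_{ij}\sd_{ij}$.

Every other window costs at most $C\ell$. Let $N_b$ be the number of switches in busy sets; its mean over the phase is $o(1)N$. Let $N'$ be the number of switches followed by another within time $\ell$; then $\E_QN'\le C\e^2\ell T$.

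It remains to count the windows that start in a wrong mode. Given the phase, let $p_n$ be the probability that the $n$th window does so. If that window has no switch, then $p_{n+1}\le2\eta p_n+2\e$. If it has no switch in its busy set, then $p_{n+1}\le2\eta$. Hence
\[
\sum_np_n\le C(1+\e T/\ell+\eta N+N_b).
\]

We collect these bounds, using $\eta\ell=1/(M\sqrt\e)$ and $\E_QN\le C\e T$:
\[
\frac{\E_Q\int_0^Tg_{\theta(t)}\,dt}{T\sqrt\e}\le\sum_i\frac{\E_QT_i}T\sa_i+\sum_{i\ne j}\frac{\E_QN_{ij}}{\e T}D_{ij}\sd_{ij}+\frac{C\log M}M+o(1)+\frac{C\ell}{T\sqrt\e}.
\]
Let $T\to\infty$ and apply Lemma \ref{flow} and \eqref{plans}. Then take the supremum over $Q$, let $\e\to0$, and finally let $M\to\infty$.
\end{proof}

\subsection{The Logarithmic Law}

Suppose now that no edge is blind. Blind pairs that are not edges may still exist. After a switch from $i$ to $j$, the controller must then exclude regimes that $u_j$ would conceal. For an edge $(i,j)$ and $k\ne j$, put
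\[
\beta_{ijk}=\begin{cases}1,&k=i,\\ (1-I_{ijk}/I_{ij})^+,&(i,k)\text{ is an edge},\\ 0,&\text{otherwise},\end{cases}
\]
and
\begin{equation}\label{Gamma}
\Gamma_{ij}=\inf\Big\{\int g_j\,d\nu:\ \nu\text{ a finite measure on }E,\ \int\iota_{jk}\,d\nu\ge\beta_{ijk}\ \text{for all }k\ne j\Big\}.
\end{equation}
If $(j,k)$ is not blind, the $k$th constraint can be met at no cost by adding mass at a point $(x,u_j(x))$. Thus only blind pairs $(j,k)$ matter, and $\Gamma_{ij}=0$ if there are none.

\begin{theorem}\label{log}
Under Assumptions \ref{A1} and \ref{A2}, if no edge is blind, then
\[
\lim_{\e\to0}\frac{\Pi(\e)}{\e\log(1/\e)}=\max_{\Lambda\in\cL}\sum_{(i,j)\ \rm edge}\pi_i^\Lambda\lambda_{ij}\Big(\frac{D_{ij}}{I_{ij}}+\Gamma_{ij}\Big).
\]
The limit is attained by controls that use no seed and depend on $\cL$ only through its edges.
\end{theorem}

\begin{proof}
Put $K_{ij}=D_{ij}/I_{ij}+\Gamma_{ij}$, and fix $\eta\in(0,1/4)$. Steps 1 and 2 prove the lower bound, and Steps 3--5 the upper bound.

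\emph{Step 1 (the cost of detection).} Fix $\Lambda$ and $i$, and put $\ell=1/(\e A)$ and $H=\ell/A$. By Lemma \ref{window} it suffices to show that $S\ge\sum_{j\neq i}\lambda_{ij}K_{ij}-C\eta-o(1)$, where the sum runs over edges. We may assume $S\le C$. Then
\begin{equation}\label{apriori}
L_0\le C,\qquad\frac1\ell\int_0^\ell L_k(u)\,du\le CA\quad\text{for every edge }(i,k).
\end{equation}
Fix an edge $(i,j)$. We shall prove that
\begin{equation}\label{goal2}
L_j(u)\ge(K_{ij}-C\eta-o(1))A
\end{equation}
for all $u\in[0,\ell-H]$ outside a set of measure $o(\ell)$. This is enough, since $\e\ell A=1$. By \eqref{apriori} and Markov's inequality, we may restrict attention to $u$ satisfying
\begin{equation}\label{typical}
L_k(u)\le A^2\ \text{for every edge }(i,k),\qquad \E_i\int_u^{u+A^2}g_i\,dt\le\e A^4 .
\end{equation}

Let $n=(1-2\eta)A/I_{ij}$. Let $\tau$ be the first time at which $\int_u^tg_i\,ds=1$, capped at $u+n$. By \eqref{typical}, $\PP_i(\tau<u+n)\le\e A^4$. By \eqref{avg1}, $\PP^{j,u}(Z^{ij}(u,\tau)>(1-\eta)A)=o(1)$. Changing measure on $\mathcal G_\tau$ gives
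\[
\PP^{j,u}(\tau<u+n)\le e^{(1-\eta)A}\e A^4+o(1)=o(1).
\]
Another application of \eqref{avg1} yields
\begin{equation}\label{phase1}
\E^{j,u}\int_u^\tau g_j\,dt=D_{ij}n+o(A),\qquad
\E^{j,u}\int_u^\tau\iota_{jk}\,dt\le\frac{I_{ijk}}{I_{ij}}A+o(A).
\end{equation}

\emph{Step 2 (the cost of identification).} Let $(j,k)$ be blind, so that $m_{jj}=m_{jk}$ and $D_{jk}>0$. Since $L_j(u)\le A^2$, we can apply \eqref{avg1} with both indices equal to $j$ and $\phi=g_k$. For $s=A^3$ and for $s=H$ it gives
\begin{equation}\label{commit}
\PP^{j,u}\Big(\int_u^{u+s}g_k\,dt\ge\tfrac12D_{jk}s\Big)=1-o(1).
\end{equation}
Recall that the relative entropy of $P$ with respect to $P'$ is at least $P(F)\log(1/P'(F))-\log2$ for every event $F$.

Suppose that $(i,k)$ is an edge. By \eqref{typical}, the event in \eqref{commit} with $s=H$ has $\PP^{k,u}$-probability at most $CA^2/H=C\e A^4$. Comparing $\PP^{j,u}$ with $\PP^{k,u}$ gives
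\begin{equation}\label{info1}
\E^{j,u}\int_u^\ell\iota_{jk}\,dt\ge(1-o(1))A .
\end{equation}

Suppose that $k=i$, and consider
\[
F_u=\Big\{\int_0^ug_i\,dt\le A<\int_0^{u+A^3}g_i\,dt,\quad\int_0^\ell g_i\,dt\ge\tfrac12D_{ji}H\Big\}.
\]
By \eqref{apriori} and \eqref{commit}, $\PP^{j,u}(F_u)=1-o(1)$. On each sample path, the first condition holds for a set of $u$ of length at most $A^3$. Hence
\[
\frac1\ell\int_0^{\ell-H}\PP_i(F_u)\,du\le\frac{CA^3L_0}{\ell H}\le C\e^2A^6 .
\]
After discarding another set of measure $o(\ell)$, we have $\PP_i(F_u)\le\e^2A^7$. Comparing $\PP^{j,u}$ with $\PP_i$ gives
\begin{equation}\label{info2}
\E^{j,u}\int_u^\ell\iota_{ji}\,dt\ge(2-o(1))A .
\end{equation}

Let $A\nu$ be the mean occupation measure of $(X,v)$ on $[\tau,\ell]$ under $\PP^{j,u}$. Subtracting \eqref{phase1} from \eqref{info1} and \eqref{info2} shows that $\int\iota_{jk}\,d\nu\ge\beta_{ijk}-o(1)$ for every blind pair $(j,k)$. The deficit can be removed by adding $o(1)\nu_0$. Therefore $\int g_j\,d\nu\ge\Gamma_{ij}-o(1)$. Together with \eqref{phase1}, this proves \eqref{goal2}.

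\emph{Step 3 (the control).} From now on put
\[
A'=(1+\eta)A,\qquad h=\lceil A^{5/4}\rceil,\qquad\ell=\lceil1/(\e\sqrt A)\rceil,\qquad n_{ij}=\lfloor A/I_{ij}\rfloor .
\]
By Carath\'eodory's theorem and \eqref{nu0}, for each edge there is a finitely supported measure $\nu_{ij}$ with
\[
\int\iota_{jk}\,d\nu_{ij}\ge\beta_{ijk}+3\eta\quad(k\ne j),\qquad\int g_j\,d\nu_{ij}\le\Gamma_{ij}+C\eta .
\]
The \emph{$(i,j)$-exploration} consists of the experiments $(z,A\nu_{ij}\{z\})$ with base $j$, one for each atom $z$. Their radius is independent of $\e$. We choose it so small that a completed exploration satisfies
\begin{equation}\label{explore}
\int\iota_{jk}\,dt\ge(\beta_{ijk}+2\eta)A\quad(k\ne j),\qquad\int g_j\,dt\le(\Gamma_{ij}+C\eta)A .
\end{equation}

All phases of the control start at integer times. A \emph{run} in mode $i$ applies $u_i$. It ends with an \emph{alarm} at the first integer $t$ such that $Z^{ik}(s,t)\ge A'$ for some $k$ and some integer $s\in[t-h,t]$ belonging to the run. If it lasts for time $\ell$ without an alarm, it ends with a \emph{timeout}. After a timeout, $\Ch(i,1/8)$ determines the mode of the next run.

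An alarm at time $t$ is followed by a \emph{confirmation}. First, $\Id(A^{-2})$ produces a candidate $j$. If $(i,j)$ is an edge, the $(i,j)$-exploration is performed, but not beyond time $t+h$. Any time left before $t+h$ is filled with $u_j$. The candidate is accepted as the next mode if $(i,j)$ is an edge, the run began no later than $t-n_{ij}$, and
\begin{align}
&Z^{ij}(t,t+h)\ge A',\label{acc1}\\
&Z^{ij}(t-n_{ij},s)+Z^{kj}(s,t+h)\ge A'\quad\text{for all }s\in[t-n_{ij},t]\text{ and all edges }(i,k),\ k\ne j.\label{acc2}
\end{align}
Otherwise $\Id(\e)$ determines the next mode.

Call the controller \emph{ready} if a run is in progress and the regime has equalled its mode since that run began. A ready controller incurs no loss. We divide the remaining time into \emph{stretches}. A stretch begins at time zero, at a switch, or when a run ends while the controller is ready. It lasts until the controller is ready again or until the next switch.

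\emph{Step 4 (estimates of the stretches).} Fix $\theta$, with switches only along edges and at non-integer times. This holds $Q$-almost surely. In estimating a stretch we suppose that no further switch occurs.

(a) \emph{From any moment, the mean time until the controller is ready is at most $C\ell$.} Indeed, every period of length $\ell+4h$ contains a complete check or confirmation. Each of these returns the true regime with probability at least $1/2$.

(b) \emph{Stretches that begin at the end of a run.} There are at most $T/\ell$ timeouts in $[0,T]$. By Lemma \ref{routines} and (a), each starts a stretch of mean length at most $C+C\e\ell\le C$. The mean number of alarms raised while ready is at most $CThe^{-A'}$. After such an alarm, \eqref{acc1} holds for some $j$ with probability at most $Ce^{-A'}$, and $\Id(\e)$ errs with probability at most $\e$. So the stretch has mean length at most $Ch$. Altogether these stretches have mean total length at most $C\e\sqrt A\,T$ for small $\e$.

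(c) \emph{A switch from $i$ to $j$ at time $u$ that finds the controller ready.} In (c) and (d), all events are intersected with the event that the controller was ready just before $u$. We claim that, outside an event $B$ of probability at most $C\e$, the stretch ends by time $u+4h$.

By \eqref{avg2}, a run in mode $i$ survives $h$ time units of regime $j$, counted from an integer time, with probability at most $Ce^{-h/C}\le\e$. So, up to probability $\e$, the current run ends by time $u+h+1$. If it ends with a timeout, then up to probability $2\e$ the check either returns $j$, or returns $i$ and the next run raises an alarm within time $h$.

Consider the confirmation after an alarm at an integer $t\in[u,u+3h]$. Suppose that a wrong candidate $k$ is accepted. Condition \eqref{acc2} for this candidate, with rival $j$ and $s=\max\{u,t-n_{ik}\}$, reads
\[
Z^{ik}(t-n_{ik},s)+Z^{jk}(s,t+h)\ge A'.
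\]
Since the run began no later than $t-n_{ik}$, the regime is $i$ on $[t-n_{ik},s)$ and $j$ afterwards. The left side is therefore the log-likelihood ratio of the constant path $k$ against the true path. For fixed $t$ and $k$ the inequality has probability at most $e^{-A'}$. Summing over $t$ and $k$ gives $Che^{-A'}\le\e$. Finally, $\Id(\e)$ errs with probability at most $\e$.

This proves the claim. By (a), the event $B$ contributes at most $C\e\ell=o(1)$ to the mean length of the stretch. That mean length is thus at most $5h$.

(d) \emph{The loss in \textup{(c)} when the timeout is more than $h+1$ away.} Let $t$ be the alarm time. Let $B'$ be the event that one of the following occurs:
\begin{itemize}
\item $Z^{ik}(s,u)\ge\eta A/2$ for some $k$ and some integer $s\in[u-h,u]$ in the run;
\item $|Z^{kj}(u,s)-I_{ijk}(s-u)|\ge A^{3/4}$ for some $k$ and some $s\in[u,t\wedge(u+h)]$;
\item the candidate differs from $j$.
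\end{itemize}
These events have probabilities at most $Ch\e^{\eta/2}$, $Ce^{-A^{1/4}/C}$ and $A^{-2}$. So $B\cup B'$ contributes $o(1)$ to the mean loss.

Outside $B'$, the process $Z^{ik}=Z^{ij}-Z^{kj}$ grows after $u$ at rate $I_{ij}-I_{ijk}\le I_{ij}$, up to an error $O(A^{3/4})$. Equality holds for $k=j$. Consequently
\[
u+n_{ij}\le t\le u+(1+2\eta)A/I_{ij}.
\]
By \eqref{avg1}, the mean loss before the alarm is at most $(1+2\eta)AD_{ij}/I_{ij}+o(A)$. Producing the candidate costs $O(\log A)$. By \eqref{explore}, the exploration costs at most $(\Gamma_{ij}+C\eta)A$.

It remains to show that $j$ is rejected with probability $o(1)$, for then $\Id(\e)$ adds only $o(A)$. By Lemma \ref{exp}, the exploration has mean duration $O(A)=o(h)$. So it is completed with probability $1-o(1)$. The martingale part of $Z^{kj}(t,t+h)$ is $O(\sqrt h)=o(A)$ in $L^2$. Hence, with probability $1-o(1)$,
\[
Z^{kj}(t,t+h)\ge(\beta_{ijk}+3\eta/2)A\qquad\text{for all }k\ne j .
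\]
For $k=i$ this gives \eqref{acc1}. For $s$ and $k$ as in \eqref{acc2}, outside $B'$ we also have
\[
Z^{ij}(t-n_{ij},s)+Z^{kj}(s,t)\ge\min\{I_{ij},I_{ijk}\}n_{ij}-4A^{3/4}=(1-\beta_{ijk})A-o(A).
\]
Adding the last two inequalities gives \eqref{acc2}. Thus the mean loss of the stretch is at most $(K_{ij}+C\eta+o(1))A$.

\emph{Step 5 (summation).} Now average over $Q\in\cQ_\e$. The Girsanov density is a continuous martingale. So $\theta$ keeps its jump intensities in the filtration generated by $\theta$ and $G$.

Let $U$ be the time in $[0,T]$ during which the controller is not ready. The mean number of switches that find it not ready is at most $C\e\E_QU$. By (a), (b) and (c),
\[
\E_QU\le C\ell+C\e hT+C\ell\e\,\E_QU .
\]
Since $\ell\e\to0$, we get $\E_QU\le C\ell+C\e hT$. The stretches started by those switches therefore cost at most
\[
C\ell\e\,\E_QU\le C\ell+C\e A^{3/4}T.
\]
Runs spend a total time at most $ChT/\ell$ within $h+1$ of their timeout. By (c), the switches that find the controller ready at such times cost at most $C\e h^2T/\ell+o(\e)T$. All other switches are covered by (d). Hence
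\[
\E_Q\int_0^Tg_{\theta(t)}\,dt\le A\sum_{(i,j)\ \rm edge}K_{ij}\E_QN_{ij}+(C\eta+o(1))\e AT+C\ell .
\]
Divide by $T$ and apply Lemma \ref{flow}. Then let $\e\to0$ and $\eta\to0$.
\end{proof}

\begin{corollary}\label{dich}
In addition to Assumptions \ref{A1} and \ref{A2}, suppose that each $b_i$ is Lipschitz in $v$, uniformly in $x$, and that for some $c>0$
\begin{equation}\label{growth}
g_i(x,v)\ge c\,\mathrm{dist}(v,u_i(x))^2\qquad\text{for all }i,x,v .
\end{equation}
If some edge is blind, the limit in Theorem \ref{sqrt} lies in $(0,\infty)$. Otherwise Theorem \ref{log} applies, and its limit is positive unless all the $u_i$ coincide a.e. In that last case $\Pi(\e)=O(\e)$.
\end{corollary}

\begin{proof}
If $(i,j)$ is blind, then for almost every $x$ and all $v$,
\[
\iota_{ij}(x,v)\le C\,\mathrm{dist}(v,u_i(x))^2\le Cg_i(x,v).
\]
By continuity, $\iota_{ij}\le Cg_i$ everywhere. Thus $c_{ij}>0$, and \eqref{sandwich} applies. If the $u_i$ do not all coincide, irreducibility gives an edge with $D_{ij}>0$. If they do, the common feedback has no loss.
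\end{proof}

Condition \eqref{growth} holds, for instance, if $V$ is a convex subset of a Euclidean space, $b_i$ is affine in $v$, and $f_i$ is strongly convex in $v$, uniformly in $x$.

\begin{remark}
Both lower bounds were proved against one stationary Markov law, which the controller may know. Taking $\cL=\{\Lambda\}$ therefore gives the same expansions for the Bayesian problem with a hidden Markov chain. For general $\cL$, the minimax regret and the largest Bayesian regret over constant generators have the same limits.
\end{remark}

\section{An Investment Problem with Bull and Bear Regimes}

We return to Example \ref{ex}. Let $\lambda_{12}$ and $\lambda_{21}$ range over compact intervals in $(0,\infty)$, with right endpoints $\bar\lambda_{12}$ and $\bar\lambda_{21}$. The coefficients do not depend on $x$, so $w_i=0$. Also $\iota_{12}=(\mu_1-\mu_2)^2v^2/2$.

\emph{Short positions allowed.} For $V=[-1,1]$ we have $u_i=\mu_i$ and
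\[
D_{12}=D_{21}=\tfrac12(\mu_1-\mu_2)^2,\qquad I_{ij}=\tfrac12(\mu_1-\mu_2)^2\mu_i^2 .
\]
No pair is blind, and Theorem \ref{log} gives
\[
\Pi(\e)\sim\frac{\bar\lambda_{12}\bar\lambda_{21}}{\bar\lambda_{12}+\bar\lambda_{21}}\Big(\frac1{\mu_1^2}+\frac1{\mu_2^2}\Big)\,\e\log\frac1\e .
\]
The worst market is the one that switches fastest.

\emph{Short positions forbidden.} For $V=[0,1]$ we have $u_1=\mu_1$, $u_2=0$ and $g_2=|\mu_2|v+v^2/2$. The edge $(2,1)$ is blind, with
\[
D_{21}=\frac{\mu_1^2}2,\qquad c_{21}=\frac{1+2|\mu_2|}{(\mu_1-\mu_2)^2}.
\]
Theorem \ref{sqrt} and Proposition \ref{bounds} give
\[
\Pi(\e)\sim\frac{\mu_1\sqrt{2+4|\mu_2|}}{\mu_1-\mu_2}\cdot\frac{\bar\lambda_{12}\sqrt{\lambda^*}}{\bar\lambda_{12}+\lambda^*}\,\sqrt\e ,
\]
where $\lambda^*$ is the admissible value of $\lambda_{21}$ closest to $\bar\lambda_{12}$.

The constraint changes the order of the regret for every choice of the parameters. It also changes the worst market, which now has bull and bear periods as nearly equal in mean length as possible. The infimum defining $c_{21}$ is attained at $v=1$. So the cheapest way to look for a recovery is through brief investments of full size.

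\section{Conclusions}

For diffusions of the form \eqref{state} satisfying Assumptions \ref{A1} and \ref{A2} and the hypotheses of Corollary \ref{dich}, we have found the leading term of the cost of not observing a slowly switching regime, for known or uncertain switching rates. Its order is decided by whether some switch is invisible under the feedback that was optimal before it.

Some questions remain open. If an edge is blind but \eqref{growth} fails, the limit in Theorem \ref{sqrt} can vanish, and we have not determined the true order. When several blind edges share the same probes, $\kappa_i$ is characterized by \eqref{kappa} but not given in closed form. Unbounded or hidden states, controlled diffusion coefficients and the recursive costs of \cite{HWX} are not covered.

\end{document}
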